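\documentclass[12pt,a4paper]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amsthm,amssymb}
\usepackage{enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{axiom}{Axiom}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{The Classes of Games that Admit an Axiomatic Equilibrium Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We ask on which classes of finite normal form games a solution can make a unique prediction. A \emph{class} is a convex set of games with fixed action sets that is closed under strategic equivalence and under relabeling and copying of actions, and in which no player is always indifferent. A \emph{selection} is a nonempty, individually rational solution that is invariant under strategic equivalence, obeys the sure-thing principle for lotteries over games, and is single-valued on a dense set of games.
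\begin{itemize}
\item A class admits a selection in mixed strategies if and only if the players can be arranged in layers so that the incentives of each layer do not depend on later layers, and each layer plays a weighted potential game or a weighted pairwise zero-sum game. The layers and weights are common to the whole class. For pure strategies only potential layers are possible. For correlated strategies the layers are pairwise zero-sum games between teams, each of which has a weighted potential.
\item The set of all games with one such structure is a maximal convex domain on which a selection exists.
\item Every selection in pure strategies maximizes weighted potentials, layer by layer.
\end{itemize}
\end{abstract}

\section{Introduction}

A theory of \emph{equilibrium selection} should point to one behavior in a typical game. Two families of games have such a theory. In zero-sum games the players use their optimal strategies, which are generically unique. In potential games \cite{ms} there may be many strict equilibria, but the maximizer of the potential is singled out by noisy learning \cite{blume} and by a form of robustness to incomplete information \cite{ui}. It is natural to ask whether other families have an equally well-behaved selection that has not been found yet.

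Babichenko \cite{bab} studied the search for a better solution with axioms that keep the players and the actions fixed and change only the payoffs. He showed that strategic equivalence and a very weak form of individual rationality confine a solution to equilibria, in pure, in mixed, and in correlated strategies. He also showed that strategic equivalence is incompatible with a modest demand for uniqueness, namely that a profile which is strictly best for everybody be the only solution. That demand prescribes \emph{which} behavior is to be selected, and it is imposed on \emph{all} games. This paper drops both features. We ask only that something be selected, and we determine the classes of games where this can be done.

We use the following axioms.
\begin{itemize}
\item Strategic equivalence (SE): payments that a player cannot affect do not change the solution.
\item Pure individual rationality (PIR): nobody gets less than he can secure with a pure action.
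\item Existence (EX): every game has a solution.
\item Sure thing (ST): a behavior that solves two games also solves every lottery between them.
\item Generic uniqueness (GU): the games with exactly one solution are dense.
\end{itemize}
The first two axioms are those of \cite{bab}, and (ST) is the consistency axiom of Brandl and Brandt \cite{bb19,bb24}. A solution that satisfies the first four axioms is called \emph{coherent}, and one that satisfies all five is called a \emph{selection}. A \emph{class} is a convex set of games, closed under strategic equivalence and under relabeling and copying of actions, in which no player is always indifferent. Up to strategic equivalence, zero-sum games, potential games, polymatrix games, games on a given graph, and games between given teams are all classes. Families that rely on an order of the actions, such as supermodular games, are not.

Our main results are the following.
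\begin{enumerate}
\item We characterize the classes that admit a selection, for each of the three types of behavior (Theorem \ref{th:main}). In mixed strategies, potential games and pairwise zero-sum games are the only building blocks, and one-way influence is the only way to combine them. In pure strategies only the potential blocks remain. In correlated strategies the two blocks merge into one: pairwise zero-sum games between teams. In every other class, a coherent solution has at least $\min_i|A_i|$ elements on an open set of games, where $A_i$ is the action set of player $i$.

\item The largest classes that admit a selection are maximal even among convex domains with no closure under relabeling or copying (Theorem \ref{th:max}). For instance, no selection survives if we add a single game to the potential games and take the convex hull, up to strategic equivalence.

\item The axioms also determine what is selected. On every class, a selection in pure strategies maximizes weighted potentials (Theorem \ref{th:pure}). On the maximal classes, a selection in mixed strategies is given by potential maximization and minimax play, at almost every game where it is single-valued (Proposition \ref{pr:mixed}). None of the axioms refers to a potential, to efficiency, or to symmetry of the solution.

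\item In a class that is closed under positive scaling, a coherent correlated solution can exclude a strict equilibrium if and only if some two players interact, and always do so through a weighted potential with fixed weights (Proposition \ref{pr:strict}).
\end{enumerate}

The closest earlier works are \cite{bb24} and \cite{brandl}. They use (ST), together with an axiom on cloning of actions and further conditions, to characterize Nash, correlated, and coarse-correlated equilibrium on the domain of all finite games. On that domain their axioms leave no room for a refinement. Brandl and Brandt \cite{bb24} also show that their axioms force equilibrium play in several subclasses, and they treat optimal strategies in two-player zero-sum games in \cite{bb19}. In these works the domain is given. Here the domain is the unknown, and we impose no cloning or continuity axiom on the solution. We borrow their method of forcing a behavior by writing a game as an average of games with a unique equilibrium. In particular, Brandl \cite{brandl} forces strict equilibria in unrestricted games by means of iterated dominant actions, and Proposition \ref{pr:strict} finds the limits of that argument.

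Harsanyi and Selten \cite{hs} axiomatized risk dominance in $2\times2$ games. Under a different consistency axiom, which changes the set of players, Norde et al.\ \cite{nprv} showed that Nash equilibrium has no proper nonempty refinement, and Peleg et al.\ \cite{ppt} studied minimal solutions of potential games. Monderer and Shapley \cite{ms} proposed the potential maximizer as a refinement, and Theorem \ref{th:pure} gives it an axiomatic foundation. That theorem resembles Roberts' characterization of affine maximizers \cite{roberts}, and our separation of convex cones follows a tradition in social choice \cite{young}. The building blocks that emerge are known: see \cite{ccdp} for zero-sum polymatrix games, and \cite{das} for zero-sum games between potential teams and their team equilibria. Our main contribution is that the axioms allow nothing else.

\section{Preliminaries}

The set of players is $[n]$, where $n\geq2$. Player $i$ has a finite action set $A_i$, and $m=\min_i|A_i|\geq2$. We write $A_T=\times_{i\in T}A_i$ and $A=A_{[n]}$. A \emph{game} is a function $u:A\to\R^n$, extended linearly to $\Delta(A)$. We regard $\R^T$ as a subspace of $\R^n$, whose unit vectors are $e_i$. For $\alpha\in\R^n$ and $f:A\to\R$, the game $\alpha f$ pays $\alpha_if$ to player $i$. A game is \emph{separable} if each $u_i$ depends only on $a_i$. It is \emph{non-strategic} if no $u_i$ depends on $a_i$. The space of non-strategic games is denoted by $N$.

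A \emph{domain} is a nonempty convex set $D$ of games with $D+N=D$. Openness, density and measure in $D$ refer to its affine hull. A \emph{class} is a domain with two more properties.
\begin{enumerate}[(C1)]
\item If $u\in D$ and $\varphi_i:A_i\to A_i$ are arbitrary maps, then the game $a\mapsto u(\varphi_1(a_1),\dots,\varphi_n(a_n))$ is in $D$.
\item For every player $i$ there is $u\in D$ such that $u_i$ depends on $a_i$.
\end{enumerate}

As in \cite{bab}, there are three \emph{types} of behavior: pure ($A$), mixed ($\times_i\Delta(A_i)$), and correlated ($\Delta(A)$). We view all of them as subsets of $\Delta(A)$. A \emph{solution} $S$ on $D$ assigns to each $u\in D$ a set $S(u)$ of behaviors of a fixed type. We denote by $Eq(u)$ the set of behaviors $x$ of that type with $u_i(x)\geq u_i(b_i,x_{-i})$ for all $i$ and $b_i$, where $x_{-i}$ is the marginal of $x$. Depending on the type, these are the pure Nash, the Nash, or the coarse-correlated equilibria.

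\begin{axiom}
\textbf{Strategic Equivalence (SE)}: $S(u+z)=S(u)$ for all $u\in D$ and $z\in N$.
\end{axiom}

\begin{axiom}
\textbf{Pure Individual Rationality (PIR)}: $u_i(x)\geq\max_{a_i}\min_{a_{-i}}u_i(a)$ for all $u\in D$, $x\in S(u)$ and $i\in[n]$.\footnote{The inequality is printed as strict in \cite{bab}, but the weak inequality is the one used there.}
\end{axiom}

By Proposition 1 of \cite{bab}, these two axioms imply $S(u)\subseteq Eq(u)$. The argument works on every domain. Subtract $u_i(b_i,a_{-i})$ from the payoff of player $i$. Then $b_i$ secures $0$, and so $u_i(x)-u_i(b_i,x_{-i})\geq0$ for all $x\in S(u)$.

\begin{axiom}
\textbf{Existence (EX)}: $S(u)\neq\emptyset$ for all $u\in D$.
\end{axiom}

\begin{axiom}
\textbf{Sure Thing (ST)}: $S(u)\cap S(v)\subseteq S(tu+(1-t)v)$ for all $u,v\in D$ and $t\in[0,1]$.
\end{axiom}

Suppose that a coin decides whether $u$ or $v$ is played. If $x$ is a solution whichever way the coin falls, then the players do not need to see the coin in order to play $x$. We take the name of the axiom from \cite{kk}.

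\begin{axiom}
\textbf{Generic Uniqueness (GU)}: The set $\{u\in D:|S(u)|=1\}$ is dense in $D$.
\end{axiom}

A solution is \emph{coherent} if it satisfies \textbf{(SE)}, \textbf{(PIR)}, \textbf{(EX)} and \textbf{(ST)}. A \emph{selection} is a coherent solution that satisfies \textbf{(GU)}. We will use coherence through the following observation.
\begin{quote}
$(*)$ If $u$ is a convex combination of games $v\in D$ with $Eq(v)=\{x\}$, then $x\in S(u)$ for every coherent solution $S$ on $D$.
\end{quote}

We need a supply of games with a unique equilibrium. A profile $a\in A$ is \emph{sequentially dominant} in $v$ if the players can be ordered so that $v_i(a_i,c_{-i})\geq v_i(c)$ whenever $c_j=a_j$ for all $j$ that precede $i$. It is \emph{strictly} so if the inequalities are strict when $c_i\neq a_i$. We say that $a$ is \emph{certified} in $v$ if there are $\lambda_i>0$ such that
\begin{equation}\label{eq:cert}
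\sum_i\lambda_i\big(v_i(a_i,c_{-i})-v_i(c)\big)>0\quad\text{for all }c\in A\setminus\{a\}.
\end{equation}
This is a standard sufficient condition for uniqueness; see, e.g., \cite{sw}. It is an open condition on $v$.

\begin{lemma}\label{le:cert}
A strictly sequentially dominant profile is certified. If $a$ is certified in $v$, then $Eq(v)=\{a\}$ for all three types of behavior.
\end{lemma}

\begin{proof}
For $c\neq a$, let $i$ be the first player with $c_i\neq a_i$. In \eqref{eq:cert} the terms before $i$ vanish and the term of $i$ is positive. So \eqref{eq:cert} holds if the $\lambda_j$ decrease fast enough along the order.

The left side of \eqref{eq:cert} vanishes at $a$, and its expectation under a coarse-correlated equilibrium is nonpositive. Hence $a$ is the only possible coarse-correlated equilibrium. Since a Nash equilibrium exists, $a$ is one.
\end{proof}

Let $d_i^a$ be the game $c\mapsto-e_i\one[c_i\neq a_i]$, which fines player $i$ for leaving $a_i$, and let $d^a=\sum_id_i^a$. If $a$ is sequentially dominant in $v$, then it is strictly so in $v+\varepsilon d^a$ for every $\varepsilon>0$.

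Next we describe the linear structure of a class $D$. Let $L$ be the linear span of $D$, and for $T\subseteq[n]$ let
\begin{equation*}
W_T=\{\alpha\in\R^T:\alpha f\in L\text{ for every }f:A_T\to\R\}.
\end{equation*}
Given a \emph{base profile} $a$, put $T(c)=\{i:c_i\neq a_i\}$ and $\chi_c(b)=\prod_{i\in T(c)}\one[b_i=c_i]$. The functions $\chi_c$, $c\in A$, are a basis of $\R^A$. Thus every game has a unique expansion $u=\sum_c\hat u(c)\chi_c$ with $\hat u(c)\in\R^n$.

\begin{lemma}\label{le:class}
Let $D$ be a class.
\begin{enumerate}[(a)]
\item $D$ contains $N$ and a neighborhood of $0$ in $L$.
\item For every base profile, $u\in L$ if and only if $\hat u(c)|_{T(c)}\in W_{T(c)}$ for all $c$.
\item If $\alpha\in W_T$ and $T'\subseteq T$, then $\alpha|_{T'}\in W_{T'}$. Moreover, $L$ contains all separable games.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Constant maps in (C1) produce a constant game, so $N\subseteq D$. Let $u\in D$. The average of the $k=\prod_i|A_i|!$ relabelings of $u$ is a constant game. Omitting the identity from this average shows that $-u/(k-1)\in D$. Apply this to a basis of $L$ that is contained in $D$, and use convexity.

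(b) The ``if'' part follows from $N\subseteq L$. Conversely, let $u\in L$ and $T=T(c)$, and fix $b^*\in A_T$. Let $E_i$ be composition with the constant map $A_i\to\{a_i\}$. For $i\in T$, let $G_i$ be composition with the map that sends $b_i^*$ to $c_i$ and all other actions to $a_i$. These operators preserve $L$, and
\begin{equation*}
\Big(\prod_{i\in T}(G_i-E_i)\prod_{i\notin T}E_i\,u\Big)(b)=\hat u(c)\,\one[b_T=b^*].
\end{equation*}
The coordinates outside $T$ are non-strategic, and $b^*$ is arbitrary. Hence $\hat u(c)|_T\in W_T$.

(c) For $f:A_{T'}\to\R$, the games $\alpha f$ and $\alpha|_{T'}f$ differ by an element of $N$. By (C2) and (b), for every $i$ some $W_T$ contains a vector with $\alpha_i\neq0$. Hence $W_{\{i\}}=\R^{\{i\}}$.
\end{proof}

\section{Classes that Admit a Selection}

\subsection{Hierarchies}

A \emph{hierarchy} $H$ consists of an ordered partition of the players into \emph{layers}, a partition of each layer into \emph{teams}, and weights $w_i>0$. For a team $\tau$, let $B(\tau)$ be the set of players in the layers before that of $\tau$. We denote by $\Gamma_H$ the set of games $u$ for which there are \emph{team payoffs}
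\begin{equation}\label{eq:team}
U_\tau(a)=P_\tau(a_\tau,a_{B(\tau)})+\sum_{\sigma}Z_{\tau\sigma}(a_\tau,a_\sigma,a_{B(\tau)}),\qquad Z_{\tau\sigma}=-Z_{\sigma\tau},
\end{equation}
such that $w_iu_i-U_\tau$ does not depend on $a_i$, for every team $\tau$ and every $i\in\tau$. The sum is over the other teams $\sigma$ in the layer of $\tau$.

A layer with one team is a \emph{potential layer}: given the earlier layers, its members play a weighted potential game. A layer whose teams are singletons is a \emph{zero-sum layer}: its members play a weighted pairwise zero-sum game. We call a hierarchy \emph{suitable}
\begin{itemize}
\item for pure behaviors, if all its layers are potential layers;
\item for mixed behaviors, if each layer is a potential layer or a zero-sum layer;
\item for correlated behaviors, always.
\end{itemize}

\begin{theorem}\label{th:main}
Fix a type of behavior, and let $D$ be a class.
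\begin{enumerate}[(a)]
\item If $D\subseteq\Gamma_H$ for a suitable hierarchy $H$, then $D$ admits a selection. The selection can be taken to consist of correlated equilibria, and to be single-valued on an open set of full measure.
\item Otherwise $D$ admits no selection. Moreover, there are $m$ distinct action profiles and a nonempty open set of games in $D$ on which every coherent solution contains all these profiles.\footnote{For pure behaviors there may be no coherent solution at all.}
\end{enumerate}
\end{theorem}

The condition in the theorem can be tested on pairs of players. An \emph{$ij$-square} consists of two actions $a_i\neq b_i$, two actions $a_j\neq b_j$, and a fixed action for each other player. For a game $u$, we denote by $\kappa(u)\in\R^{\{i,j\}}$ the coordinates $i$ and $j$ of
\begin{equation*}
u(b_i,b_j)-u(b_i,a_j)-u(a_i,b_j)+u(a_i,a_j).
\end{equation*}
By Lemma \ref{le:class}(b), with a corner of the square as the base profile, $W_{ij}=W_{\{i,j\}}$ equals $\kappa(L)$ for every $ij$-square. A hierarchy assigns to each pair of players a line $\ell_{ij}\subset\R^{\{i,j\}}$, given by
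\begin{equation*}
\begin{cases}
w_i\alpha_i=w_j\alpha_j&\text{if $i$ and $j$ are in the same team,}\\
w_i\alpha_i=-w_j\alpha_j&\text{if they are in different teams of the same layer,}\\
\alpha_i=0&\text{if $i$ is in an earlier layer than $j$.}
\end{cases}
\end{equation*}
The next lemma extends the four-cycle criterion for potential games \cite{ms}.

\begin{lemma}\label{le:square}
A game $u$ is in $\Gamma_H$ if and only if $\kappa(u)\in\ell_{ij}$ for all $i\neq j$ and all $ij$-squares. The set $\Gamma_H$ is a class, with $W_{ij}=\ell_{ij}$. In particular, a class is contained in $\Gamma_H$ if and only if its spaces $W_{ij}$ are contained in the lines $\ell_{ij}$.
\end{lemma}

When the class treats the players alike, only the two classical cases remain.

\begin{corollary}\label{co:anon}
Suppose that the action sets are equal and that the class $D$ is closed under permutations of the players. Then $D$ admits a mixed selection if and only if it admits a correlated selection. This happens if and only if all its games are exact potential games, or all its games are strategically equivalent to pairwise zero-sum games.
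\end{corollary}

Indeed, if a selection exists then $W_{ij}$ has dimension at most one. It is the same for all pairs and is invariant under exchanging $i$ and $j$. So it lies on the line spanned by $e_i+e_j$ or on the line spanned by $e_i-e_j$, and Lemma \ref{le:square} applies. The converse is Theorem \ref{th:main}(a).

Here are some other consequences of Theorem \ref{th:main} and Lemma \ref{le:square}. Each family is taken up to strategic equivalence.
\begin{itemize}
\item Zero-sum games with three or more players admit no selection of any type, because $W_{ij}$ is a plane.
\item Games on a given directed graph, where each payoff depends only on the actions of the player and his in-neighbors, admit a selection if and only if the graph is acyclic.
\item Zero-sum games between a common-interest team of at least two players and an adversary admit a correlated selection, but no mixed selection.
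\item Fix a connected graph, mark each edge as common-interest or as zero-sum, and consider the polymatrix games that respect the marks. A mixed selection exists if and only if all edges have the same mark. A correlated selection exists if and only if no cycle has exactly one zero-sum edge. This is Davis's condition for clusterability of a signed graph \cite{davis}.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{le:square}]
Let $L'$ be the linear space of games that satisfy the condition on all squares. Taking mixed differences in \eqref{eq:team} gives $\Gamma_H\subseteq L'$. The space $L'$ contains $N$ and the separable games. It satisfies (C1), because the maps $\varphi_i$ either send a square to a square or make its mixed difference vanish. So $L'$ is a class.

We claim that if $\alpha\in\R^T$ satisfies $\alpha|_{\{i,j\}}\in\ell_{ij}$ for all distinct $i,j\in T$, then $\alpha f\in\Gamma_H$ for every $f:A_T\to\R$. We may assume $\alpha\neq0$. Let $J$ be the intersection of $T$ with the last layer that it meets. Then $\alpha$ vanishes outside $J$. On $J$, the numbers $w_i\alpha_i$ are equal within a team and opposite across teams. Hence $J$ meets at most two teams. Let $\tau$ be one of them, and let $\beta=w_i\alpha_i$ for $i\in J\cap\tau$. If $J\subseteq\tau$, take $P_\tau=\beta f$. If $J$ meets a second team $\sigma$, take $Z_{\tau\sigma}=-Z_{\sigma\tau}=\beta f$. In both cases let all other terms of \eqref{eq:team} be zero. This proves the claim.

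By Lemma \ref{le:class}, $L'$ is spanned by $N$ and by games $\alpha f$ as in the claim. Hence $L'=\Gamma_H$. The claim with $T=\{i,j\}$ gives $W_{ij}=\ell_{ij}$.
\end{proof}

\subsection{Restriction to Hierarchies}

The idea of the proof is the following. If the axioms force a profile near a game with enough symmetry, then they force all the images of that profile. So the games in which a profile is forced must be separated from the symmetric games by a hyperplane. This hyperplane supplies the weights, and two test games then supply the teams.

\begin{proof}[Proof of Theorem \ref{th:main}(b)]
Suppose that there are no $m$ profiles and open set as in the statement. In particular, some coherent solution exists. We construct a suitable hierarchy $H$ with $D\subseteq\Gamma_H$.

Say that $i$ \emph{influences} $j\neq i$ if some $\alpha\in W_{ij}$ has $\alpha_j\neq0$. The layers of $H$ are the strongly connected components of this directed graph, ordered so that nobody influences a player in an earlier layer. Then $W_{ij}\subseteq\ell_{ij}$ for players in different layers. A layer with one player is a team, with weight $1$. It remains to treat a layer $I$ with $|I|\geq2$.

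\medskip\noindent\emph{Step 1: a separating functional.}
For $a\in A$, let $F(a)$ be the convex hull of $\{v\in L:Eq(v)=\{a\}\}$. This is a convex cone. By Lemma \ref{le:cert}, its interior in $L$ contains $d^a$, and its closure contains every $v\in L$ in which $a$ is sequentially dominant.

No game $u$ lies in $\inte F(a)$ for $m$ distinct profiles $a$. Otherwise, for each of these profiles, a neighborhood of $u$ lies in the convex hull of finitely many games $v\in L$ with $Eq(v)=\{a\}$. By Lemma \ref{le:class}(a), multiplication by a small $t>0$ brings all these games into $D$. By $(*)$, every coherent solution then contains the $m$ profiles on a neighborhood of $tu$, contrary to our assumption.

Label the actions so that $\{0,\dots,m-1\}\subseteq A_i$ for all $i$, and let $o=(0,\dots,0)$. Let a permutation of $\{0,\dots,m-1\}$ act simultaneously on the actions of all players in $I$. It fixes their remaining actions, and all actions of the players outside $I$. Let $L_0\subseteq L$ be the subspace of games that are invariant under all these relabelings. The orbit of $o$ has $m$ elements, and a game in $L_0\cap\inte F(o)$ would lie in $\inte F(a)$ for every $a$ in this orbit. Hence $L_0\cap\inte F(o)=\emptyset$. By the separation theorem there is a linear functional $\nu$ on $L$ that vanishes on $L_0$ and is positive on $\inte F(o)$. Thus $\nu(d^o)>0$, and for $v\in L$,
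\begin{equation}\label{eq:nu}
\nu(v)\geq0\quad\text{if $Eq(v)=\{o\}$ or if $o$ is sequentially dominant in $v$.}
\end{equation}
In particular, $\nu$ vanishes on $N$. Write $y_i(c)=\one[c_i\neq0]$, $d_i=d_i^o=-e_iy_i$, and $p_i=\nu(d_i)$. Then $p_i\geq0$ and $\sum_ip_i>0$. For $i\notin I$ we have $d_i\in L_0$, so $p_i=0$.

\medskip\noindent\emph{Step 2: the weights.}
For distinct $i,j\in I$, let $\mu(c)=\one[c_i=c_j\in\{0,\dots,m-1\}]$. Take $\alpha\in W_{ij}$ with $\alpha_j\geq0$, and consider the game
\begin{equation*}
\alpha\mu+|\alpha_i|\,d_i-\alpha_jd_j.
\end{equation*}
Action $0$ is always a best reply for player $i$. When $i$ plays $0$, player $j$ gets $\alpha_j$ whatever he does. So $o$ is sequentially dominant. Since $\alpha\mu\in L_0$, \eqref{eq:nu} gives $p_i|\alpha_i|\geq p_j|\alpha_j|$. We may replace $\alpha$ by $-\alpha$, and we may exchange $i$ and $j$. Therefore
\begin{equation}\label{eq:weights}
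p_i|\alpha_i|=p_j|\alpha_j|\quad\text{for all }\alpha\in W_{ij}.
\end{equation}
If $i$ influences $j$ and $p_j>0$, it follows that $p_i>0$. As $I$ is strongly connected, $p_i>0$ for all $i\in I$. We set $w_i=p_i$.

To simplify the notation, multiply the payoffs of each $i\in I$ by $w_i$, and transform $L$ and $\nu$ accordingly. This does not change equilibria. Now $\nu(d_i)=1$ for all $i\in I$. By \eqref{eq:weights}, for $i,j\in I$ the space $W_{ij}$ is either zero, or spanned by $e_i+e_j$, or spanned by $e_j-e_i$. In the second case we call $i$ and $j$ \emph{allies}, and in the third case \emph{rivals}. The allied and rival pairs together form a connected graph on $I$.

For rivals, $o$ is sequentially dominant in $(e_j-e_i)y_iy_j$ and in its negative: put the paying player first. Hence
\begin{equation}\label{eq:rival}
\nu\big((e_j-e_i)y_iy_j\big)=0.
\end{equation}
For allies, we use the identity
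\begin{equation*}
\mu-1=-y_i(1-y_j)-y_j(1-y_i)-y_iy_j(1-\mu).
\end{equation*}
Multiply it by $e_i+e_j$. The game on the left is in $L_0$, and $o$ is sequentially dominant in each of the three games on the right. By \eqref{eq:nu}, $\nu$ vanishes on each of the three. Since $(e_i+e_j)y_i+d_i\in N$, we obtain
\begin{equation}\label{eq:ally}
\nu\big((e_i+e_j)y_i(1-y_j)\big)=0\quad\text{and}\quad\nu\big((e_i+e_j)y_iy_j\big)=-1.
\end{equation}

\medskip\noindent\emph{Step 3: the teams.}
Let the teams of $I$ be the connected components of the graph of allied pairs. We show that no team contains two rivals. Otherwise, after renaming, there are players $1,\dots,k\in I$ with $k\geq3$, such that $l$ and $l+1$ are allies for every $l<k$, while $1$ and $k$ are rivals. Put $K_1=k$, $M_l=kK_l$ and $K_{l+1}=M_lK_l$, and fix $t>k^2$. Consider the game
\begin{equation*}
v=-\sum_{l=1}^{k-1}M_l(e_l+e_{l+1})y_l(1-y_{l+1})+t(e_k-e_1)y_1y_k-kd_1+\sum_{l=2}^kd_l+\frac1n\sum_{l>k}d_l.
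\end{equation*}
Player $1$ is paid for leaving $0$. But his move is passed along the chain of allies until it reaches his rival, who punishes him. By \eqref{eq:rival} and \eqref{eq:ally},
\begin{equation*}
\nu(v)\leq-k+(k-1)+\frac{n-k}{n}<0.
\end{equation*}
We show that $o$ is the only coarse-correlated equilibrium of $v$. Then $Eq(v)=\{o\}$ for every type, which contradicts \eqref{eq:nu}.

Fix a coarse-correlated equilibrium, and let $q_l=\mathbb{E}[y_l]$, $r_l=\mathbb{E}[y_l(1-y_{l+1})]$ and $s=\mathbb{E}[y_1y_k]$. No player gains by deviating to $0$. This gives $q_l=0$ for $l>k$, and
\begin{align*}
M_1r_1+ts&\leq kq_1,\\
M_lr_l+q_l&\leq M_{l-1}q_{l-1}\qquad(1<l<k),\\
q_k&\leq M_{k-1}q_{k-1}+ts.
\end{align*}
By induction, $q_l\leq K_lq_1$ and $M_lr_l\leq K_lq_1$ for all $l<k$. So $r_l\leq q_1/k$. The pointwise inequality $y_1\leq y_1y_k+\sum_{l<k}y_l(1-y_{l+1})$ now yields $s\geq q_1/k$. Hence $tq_1/k\leq kq_1$, and $q_1=0$. It follows that $s=0$ and that all the $q_l$ vanish, as required.

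Thus allies are in the same team and rivals are in different teams, so $W_{ij}\subseteq\ell_{ij}$ within $I$. Having done this for every layer, we get $D\subseteq\Gamma_H$ from Lemma \ref{le:square}. This completes the correlated case.

\medskip\noindent\emph{Step 4: mixed and pure behaviors.}
In the mixed case, suppose that some $i\in I$ has an ally $j$ and a rival $k$. Let
\begin{equation*}
v=4(e_i+e_j)y_iy_j+5(e_k-e_i)y_iy_k+d_i+d_j+d_k+\frac1n\sum_{l\neq i,j,k}d_l.
\end{equation*}
Then $\nu(v)\leq-4+3+(n-3)/n<0$. Consider a Nash equilibrium of $v$, and let $q_l=\mathbb{E}[y_l]$. The players other than $i,j,k$ play $0$. The gains of $i$, $j$ and $k$ from using a nonzero action are, respectively,
\begin{equation*}
4q_j-5q_k-1,\qquad4q_i-1,\qquad5q_i-1.
\end{equation*}
If $q_j>0$ then $q_i\geq1/4$. This implies $q_k=1$ and then $q_i=0$, which is impossible. So $q_j=0$, hence $q_i=0$, and hence $q_k=0$. Thus $Eq(v)=\{o\}$, contrary to \eqref{eq:nu}. Therefore no player has both an ally and a rival. By connectedness, either $I$ has no rivals and is a potential layer, or it has no allies and is a zero-sum layer.

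In the pure case there are no rivals at all. If $i$ and $j$ were rivals, then $D$ would contain a small positive multiple of $(e_j-e_i)\one[y_i=y_j]$. This game has no pure equilibrium, so no coherent solution would exist. Hence $I$ is a potential layer.
\end{proof}

\subsection{Existence of a Selection}

Let $D\subseteq\Gamma_H$ be a class. The \emph{team game} of $u\in\Gamma_H$ is the game in which each team $\tau$ is a single player, with action set $A_\tau$ and payoff $U_\tau$. A \emph{team equilibrium} is a mixed Nash equilibrium $(x_\tau)_\tau$ of this game, viewed as an element of $\Delta(A)$. The differences $U_\tau(b_\tau,a_{-\tau})-U_\tau(a)$ are weighted sums of unilateral payoff differences in $u$. Hence they do not depend on the choice of the representation \eqref{eq:team}, they are linear in $u$, and they vanish on $N$.

The selection will consist of team equilibria. Some ties must be broken, because the games of a small class may be unable to distinguish between two joint strategies of a team. For $f:A_\tau\to\R$ let $g_\tau(f)=\sum_{i\in\tau}e_if/w_i$. Adding $g_\tau(f)$ to a game adds $f$ to $P_\tau$. Let
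\begin{equation*}
V_\tau=\{f:A_\tau\to\R\;:\;g_\tau(f)\in L\}.
\end{equation*}
By Lemma \ref{le:class}, $V_\tau$ contains every function of the action of a single member of $\tau$. Fixing the actions outside $\tau$ by means of (C1) shows that
\begin{equation}\label{eq:V}
U_\tau(\cdot,a_{-\tau})\in V_\tau\quad\text{for all }u\in L\text{ and all }a_{-\tau}.
\end{equation}
Call two elements of $\Delta(A_\tau)$ \emph{equivalent} if they give the same expectation to every $f\in V_\tau$. If $\tau$ is a whole layer, let $R_\tau=A_\tau$. Otherwise, let $R_\tau$ consist of the element of least Euclidean norm in each equivalence class; for a singleton team this is all of $\Delta(A_\tau)$. In both cases, distinct elements of $R_\tau$ are not equivalent. For $u\in L$ define
\begin{equation*}
S_H(u)=\{x: x\text{ is a team equilibrium of }u\text{, and }x_\tau\in R_\tau\text{ for all }\tau\}.
\end{equation*}
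In words, the layers are solved in order. A potential layer maximizes its potential, and any other layer plays an equilibrium of the zero-sum game between its teams.

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
Since $H$ is suitable, the elements of $S_H(u)$ have the required type. In a team equilibrium, every $a_\tau$ in the support of $x_\tau$ maximizes $U_\tau(\cdot,x_{-\tau})$. So no member of $\tau$ gains by deviating, even if he is told all of $a_\tau$. Hence $S_H(u)$ consists of correlated equilibria, and \textbf{(PIR)} holds. For fixed $x$, being a team equilibrium is a system of linear inequalities in $u$ that is unaffected by $N$. This gives \textbf{(SE)} and \textbf{(ST)}.

For \textbf{(EX)}, proceed layer by layer, given the strategies of the earlier layers. If the layer is one team, take a pure maximizer. Otherwise take a Nash equilibrium of the game between its teams, and replace each $x_\tau$ in turn by the equivalent element of $R_\tau$. By \eqref{eq:V}, team $\tau$ still plays a best reply. For another team $\sigma$ in the layer, the difference $U_\sigma(b_\sigma,a_{-\sigma})-U_\sigma(b'_\sigma,a_{-\sigma})$, as a function of $a_\tau$, is a constant minus $U_\tau(b_\sigma,a_{-\sigma})-U_\tau(b'_\sigma,a_{-\sigma})$. It therefore belongs to $V_\tau$, and the replacement does not change the best replies of $\sigma$.

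For \textbf{(GU)}, fix $u\in L$, a layer, and strategies for the earlier layers. Let $V$ be the product of the spaces $V_\tau$ over the teams of the layer. For $f\in V$ write $\langle f,x\rangle=\sum_\tau f_\tau(x_\tau)$. Let $E(f)$ be the set of equilibria of the layer, with strategies in the sets $R_\tau$, when the team payoffs are $U_\tau+f_\tau$. Take $x\in E(f)$ and $x'\in E(f')$. Add, over all teams, the inequalities saying that $x_\tau$ is at least as good as $x'_\tau$ in the first equilibrium, and conversely in the second. The terms $P_\tau$ cancel, and the terms $Z_{\tau\sigma}$ cancel by antisymmetry. What remains is
\begin{equation*}
\langle f-f',x-x'\rangle\geq0.
\end{equation*}
Let $h$ belong to a fixed basis of $V$. The inequality shows that the sets $\{\langle h,x\rangle:x\in E(f+th)\}$ are ordered increasingly in $t$. So for each $f$, they have more than one element for at most countably many $t$. The set of $f$ for which $\langle h,\cdot\rangle$ is not constant on $E(f)$ is semialgebraic, hence measurable, and by Fubini's theorem it is null. Consequently, for almost every $f$ all elements of $E(f)$ are equivalent team by team, and so $E(f)$ is a singleton.

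Now perturb the layers one after another, by games $\sum_\tau g_\tau(f_\tau)\in L$ with arbitrarily small $f$. A perturbation does not affect the earlier layers. Thus $\{u\in L:|S_H(u)|=1\}$ is dense in $L$. This set is semialgebraic, so it contains an open set of full measure in $L$. Since $D$ is convex and has nonempty interior in $L$, the proof is complete.
\end{proof}

\subsection{Maximality}

One might hope to extend $S_H$ beyond $\Gamma_H$ by giving up (C1). This is impossible.

\begin{theorem}\label{th:max}
Let $H$ be a hierarchy, and let $D$ be any domain that strictly contains $\Gamma_H$. There are two action profiles and a nonempty open set of games in $D$ on which every coherent solution, of any type, contains both profiles.
\end{theorem}

\begin{corollary}
For each type of behavior, the maximal classes that admit a selection are exactly the classes $\Gamma_H$ with $H$ suitable. Each of them is also maximal among all domains that admit a selection.
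\end{corollary}

In particular, there is no selection on the games that are within distance $\varepsilon$ of a potential game, however small $\varepsilon>0$ is.

\begin{proof}[Proof of Theorem \ref{th:max}]
Since $\Gamma_H$ is closed, there is $h\notin\Gamma_H$ in the relative interior of $D$. Since $\Gamma_H$ is a linear space, the set
\begin{equation*}
D'=\{\theta h+g:0<\theta<1,\ g\in\Gamma_H\}
\end{equation*}
lies in the relative interior of $D$. It is invariant under adding separable games.

By Lemma \ref{le:square}, $\kappa(h)\notin\ell_{ij}$ for some $ij$-square, and $\kappa(D')$ is an open strip with $\ell_{ij}$ as one of its boundary lines. Label the two actions of $i$ and of $j$ in the square by $0$ and $1$. Exchanging the labels of $j$ changes the sign of $\kappa$, so we may assume that the strip meets the open positive quadrant. We can then choose $g^\alpha,g^\beta\in D'$ with $\kappa(g^\alpha)=2\alpha$ and $\kappa(g^\beta)=2\beta$, where $\alpha$ and $\beta$ are strictly positive and $\beta_i/\alpha_i<\beta_j/\alpha_j$. After adding separable games, the restrictions of $g^\alpha$ and $g^\beta$ to the square are strategically equivalent to the $2\times2$ games $\alpha\one[c_i=c_j]$ and $\beta\one[c_i=c_j]$.

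Choose $s,t>0$ with $s+t=1$ and $\beta_i/\alpha_i<s/t<\beta_j/\alpha_j$. Then $\rho_i=s\alpha_i-t\beta_i$ and $\rho_j=t\beta_j-s\alpha_j$ are positive. Let $\Pi$ be the separable game in which each of the $n$ players loses $1$ if he uses an action outside the square, and let $u=sg^\alpha+tg^\beta+M\Pi$.

Let $a$ be either of the two corners of the square with $a_i=a_j$. Put $r=\rho_id_i^a+\rho_jd_j^a$ and
\begin{align*}
v&=g^\alpha-\alpha_id_i^a+\alpha_jd_j^a+r+M\Pi,\\
v'&=g^\beta+\beta_id_i^a-\beta_jd_j^a+r+M\Pi.
\end{align*}
Then $v,v'\in D'$ and $u=sv+tv'$. On the square, $a$ is strictly sequentially dominant in $v$ with $j$ first, and in $v'$ with $i$ first. So for each of the two games there are $\lambda_i,\lambda_j>0$ such that \eqref{eq:cert} holds for all $c\neq a$ in the square. Give the other players $\lambda_l=1$. For $c$ outside the square, $M\Pi$ contributes at least $M\min_l\lambda_l$ to \eqref{eq:cert}. Hence for large $M$, and for both choices of $a$, the profile $a$ is certified in $v$ and in $v'$.

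The game $v$ is in the relative interior of $D$, and \eqref{eq:cert} is an open condition. Therefore every game in $D$ near $u$ equals $s\tilde v+tv'$ for some $\tilde v\in D$ in which $a$ is certified. Lemma \ref{le:cert} and $(*)$ complete the proof.
\end{proof}

\section{The Selected Behaviors}

\subsection{Restriction to Potential Maximizers}

By Theorem \ref{th:main}, a class with a pure selection consists of games that have potentials, layer by layer. We now show that the selection must maximize these potentials.

\begin{theorem}\label{th:pure}
Let $S$ be a pure-strategies selection on a class $D$. Then $D\subseteq\Gamma_H$ for a hierarchy $H$ that has only potential layers. For every such $H$ we have $S(u)\subseteq S_H(u)$ for all $u\in D$. In particular, $S=S_H$ on an open set of full measure.
\end{theorem}

\begin{corollary}\label{co:pot}
On every class of exact potential games, a pure-strategies selection contains only maximizers of the potential.
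\end{corollary}

For example, a pure selection on such a class picks the risk-dominant equilibrium of a $2\times2$ coordination game. In a game with identical payoffs and a unique best profile, it picks that profile alone. So the unique simultaneous maximizer property, which cannot hold for all games \cite{bab}, follows from our axioms for the identical-interest games in the class.

\begin{proof}[Proof of Theorem \ref{th:pure}]
The hierarchy exists by Theorem \ref{th:main}. By rescaling payoffs we may assume that all weights are $1$. The sets $C(a)=\{u\in D:a\in S(u)\}$ are convex by \textbf{(ST)}. The interior of $C(a)$ contains $td^a$ for all small $t>0$, and by \textbf{(GU)} these interiors are pairwise disjoint. So for $a\neq b$ there is a hyperplane that separates $C(a)$ from $C(b)$, and it passes through $0$. That is, there is a nonzero linear functional $\nu$ on $L$ with $\nu\geq0$ on $C(a)$ and $\nu\leq0$ on $C(b)$.

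If $a$ is sequentially dominant in $v\in L$, then for every $\varepsilon>0$ a small positive multiple of $v+\varepsilon d^a$ is in $C(a)$. Hence $\nu(v)\geq0$. The same argument applies to $b$. Thus
\begin{equation}\label{eq:both}
\nu(v)=0\quad\text{if both $a$ and $b$ are sequentially dominant in $v$.}
\end{equation}

Suppose that $J=\{i:a_i\neq b_i\}$ is contained in one layer $\tau$, and let $\delta_b(u)=U_\tau(a)-U_\tau(b)$. Call $i,j\in\tau$ \emph{linked} if $W_{ij}\neq0$. Assume first that $J$ is connected by links. We claim that $\nu$ is a positive multiple of $\delta_b$. Both functionals vanish on $N$. By Lemma \ref{le:class} with base profile $a$, it suffices to compare them on the games $\alpha\chi_c$ with $T=T(c)\neq\emptyset$ and $0\neq\alpha\in W_T$.

\emph{Case 1: $c_i\neq b_i$ for some $i\in T$.} Let $v$ be the game in which player $i$ loses $|\alpha_i|$ if he plays $c_i$, and all other payoffs are zero. Both $a$ and $b$ are sequentially dominant in $v\pm\alpha\chi_c$, with $i$ first. By \eqref{eq:both}, $\nu(\alpha\chi_c)=0$. Also $\delta_b(\alpha\chi_c)=0$. Indeed, by the proof of Lemma \ref{le:square} we may take $U_\tau$ to be a multiple of $\chi_c$, and $\chi_c(a)=\chi_c(b)=0$.

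\emph{Case 2: $c_T=b_T$.} Then $T\subseteq J$, so $\alpha$ is constant on $T$, and we may assume $\alpha=\sum_{j\in T}e_j$. We have $\delta_b(\alpha\chi_c)=-1$. For $j\in J$ let $z_j$ be the indicator that $j$ plays $b_j$, and let $p_j=-\nu(e_jz_j)$. Then $p_j\geq0$, since $a$ is sequentially dominant in $-e_jz_j$. For $i\in T$ consider the game
\begin{equation*}
\alpha(\chi_c-z_i)=-\alpha z_i\Big(1-\prod_{j\in T\setminus\{i\}}z_j\Big).
\end{equation*}
Here $a$ is sequentially dominant with $i$ first, and $b$ is sequentially dominant with $i$ last. By \eqref{eq:both}, $\nu(\alpha\chi_c)=\nu(\alpha z_i)=-p_i$ for every $i\in T$. Taking $T$ to be a linked pair shows that $p_i$ has a common value $p$ on $J$.

The two cases give $\nu=p\,\delta_b$, and $p>0$ because $\nu\neq0$. This proves the claim. Hence $\delta_b\geq0$ on $C(a)$.

For a general $J\subseteq\tau$, let $J_1,\dots,J_k$ be its connected components, and let $b^l$ agree with $b$ on $J_l$ and with $a$ elsewhere. Then $\delta_b=\sum_l\delta_{b^l}$ on $L$. Indeed, in Case 1 all these functionals vanish. In Case 2 all pairs in $T$ are linked, by Lemma \ref{le:class}(c), so $T$ lies in exactly one component. Thus $\delta_b\geq0$ on $C(a)$ in this case as well.

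We have shown that if $a\in S(u)$, then $a_\tau$ maximizes $U_\tau(\cdot,a_{-\tau})$ for every layer $\tau$. That is, $a\in S_H(u)$. The last assertion follows from \textbf{(EX)} and the generic uniqueness of $S_H$.
\end{proof}

\subsection{Containment of Team Equilibria and of Strict Equilibria}

On the maximal classes for mixed behaviors, coherence alone forces the behavior that $S_H$ selects.

\begin{proposition}\label{pr:mixed}
Let each layer of $H$ be a potential layer or a zero-sum layer, and let $S$ be a coherent mixed-strategies solution on $\Gamma_H$. If $S_H(u)=\{x\}$, then $x\in S(u)$. Hence $S(u)=S_H(u)$ at almost every game where $S$ is single-valued.
\end{proposition}

We make no corresponding uniqueness claim for correlated selections, or for mixed selections on smaller classes.

\begin{proof}
Any solution of the first few layers extends to an element of $S_H(u)$. So, given $x$ on the earlier layers, each zero-sum layer has a unique equilibrium. Likewise, for each potential layer $\tau$, the function $\Phi=U_\tau(\cdot,x_{-\tau})$ has a unique maximizer $a=x_\tau\in A_\tau$. For small $\varepsilon>0$ we can therefore write
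\begin{equation*}
\Phi(c)=\Phi(a)-\varepsilon\sum_{i\in\tau}\one[c_i\neq a_i]-\sum_{b\in A_\tau\setminus\{a\}}\gamma_b\one[c=b]
\end{equation*}
with all $\gamma_b>0$. Let $\gamma=\sum_b\gamma_b$. Then $\Phi$ is a convex combination of the functions
\begin{equation*}
\Phi_b(c)=\Phi(a)-\varepsilon\sum_{i\in\tau}\one[c_i\neq a_i]-\gamma\one[c=b].
\end{equation*}
In the game with common payoff $\Phi_b$, the profile $a$ is strictly sequentially dominant: start with a player for whom $b_i\neq a_i$.

Choose one $b$ for each potential layer, and add the corresponding games $g_\tau(\Phi_b-\Phi)$ to $u$. The resulting game is in $\Gamma_H$. By induction on the layers, its only Nash equilibrium is $x$. The game $u$ is a convex combination of these games, so $(*)$ applies.
\end{proof}

Finally, we consider a demand much weaker than uniqueness: that some strict equilibrium be excluded. In \cite{bab}, containment of the pure equilibria is derived from an axiom on simultaneous maximizers. For strict equilibria, we can say exactly when it follows from coherence. In an arbitrary class, call $i$ and $j$ \emph{allies} if $W_{ij}$ is a line spanned by a strictly positive vector.

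\begin{proposition}\label{pr:strict}
Let $D$ be a class that is closed under multiplication by positive numbers. If no two players are allies, then every coherent solution, of any type, contains every strict pure Nash equilibrium of every game in $D$. If two players are allies, then some coherent correlated-strategies solution omits a strict pure Nash equilibrium on a nonempty open set of games.
\end{proposition}

\begin{proof}
By Lemma \ref{le:class}(a), $D=L$. Suppose that there are no allies, and let $a$ be a strict equilibrium of $u$. Let $F(a)$ be the cone from Step 1 of the proof of Theorem \ref{th:main}(b). Expand $u$ with base profile $a$. It is the sum of a game in which every $a_i$ is strictly dominant, and of games $\alpha\chi_c$ with $\alpha\in W_{T(c)}$ and $|T(c)|\geq2$. The first game is in $\inte F(a)$. By $(*)$, it suffices to show that each of the others is in the closure of $F(a)$.

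If $\alpha_i\leq0$ for some $i\in T(c)$, then $a$ is sequentially dominant in $\alpha\chi_c$, with $i$ first. Otherwise take distinct $i,j\in T(c)$. The space $W_{ij}$ contains a strictly positive vector and is not a line, so it is the whole plane. Let $\chi$ be the indicator that $i$ plays $c_i$ and $j$ plays $c_j$. Then $e_i\chi\in L$, and
\begin{equation*}
\alpha\chi_c=(\alpha\chi_c-\alpha_ie_i\chi)+\alpha_ie_i\chi.
\end{equation*}
The profile $a$ is sequentially dominant in the first summand with $i$ first, and in the second with $j$ first. This proves the first assertion.

Now let $i$ and $j$ be allies, and rescale payoffs so that $e_i+e_j$ spans $W_{ij}$. By the four-cycle criterion (Lemma \ref{le:square} for two players), every $u\in D$ has a function $P:A\to\R$ that is a potential for $i$ and $j$ whenever the other actions are fixed. Merge $i$ and $j$ into one player with payoff $P$, and let $S(u)$ be the set of mixed Nash equilibria of the merged game. This set is nonempty, and the other coherence axioms follow as in the first paragraph of the proof of Theorem \ref{th:main}(a). With the earlier notation $o$, $y_l$ and $d_l$, consider the game
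\begin{equation*}
(e_i+e_j)(3y_iy_j-y_i-y_j)+\sum_{l\neq i,j}d_l.
\end{equation*}
The profile $o$ is a strict equilibrium, but the merged player gains by deviating to $(1,1)$. Both facts persist in all nearby games of $D$.
\end{proof}

\end{document}
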